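# UNIFORM DUALITY RELATIONS WITHOUT A REGULARITY CONDITION FOR OPTIMIZATION PROBLEMS WITH CONSTRAINTS ON PROBABILITY DENSITIES

Claude

*Autonomous unpublished manuscript*

## PREFACE

Ermoliev and Gaivoronski proved a duality theorem for linear optimization over probability measures which lie between two given measures and satisfy $m$ moment constraints. It assumes a compact space, continuous functions and an interior-point condition. We give a quantitative theorem which contains theirs and needs none of these assumptions.

For integrable constraint functions and an objective bounded by 1, multipliers of length at most $R$ close the duality gap up to a quantity $\gamma(R)$. This quantity tends to zero and is the same for all such objectives and all feasible right-hand sides. For large $R$ it equals the worst gap among problems whose two bounds differ by at most a given finite measure.

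For piecewise polynomial constraints of degree $d$ on a bounded subset of $R^n$, with bounded densities, $\gamma(R)=O(R^{-1/((d+1)^m-1)})$. If the domain and the inequality functions are convex, the equality functions are affine and the pieces have interior points, then $\gamma(R)=O(R^{-1/(2d+1)})$ for every $m$. Both exponents are attained.

## 1. INTRODUCTION

Let $Y$ be a measurable space and let $H^-\le H^+$ be finite positive measures on it. We are given functions $q^0$ and $q=(q^1,\dots,q^m)$, $m\ge1$, a vector $b\in R^m$ and a set $I\subset\{1,\dots,m\}$. We study the problem

$$v(b)=\max_H\int q^0\,dH \tag{1}$$

$$\int q^i\,dH\le b_i\quad(i\in I),\qquad \int q^i\,dH=b_i\quad(i\notin I) \tag{2}$$

$$H^-\le H\le H^+,\qquad H(Y)=1. \tag{3}$$

Write $\bar G$ for the set of measures satisfying (3), and $G(b)$ for those which also satisfy (2). The dual function is

$$\varphi(u)=u\cdot b+\max_{H\in\bar G}\int(q^0-u\cdot q)\,dH,\qquad u\in U^+=\{u:\ u_i\ge0,\ i\in I\}.$$

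Theorem 1 of Ermoliev and Gaivoronski [1] states that $v(b)=\min_{U^+}\varphi$, and that each solution maximizes the Lagrangian at an optimal multiplier. There $Y\subset R^n$ is compact, the functions are continuous, and an interior-point condition is imposed on the set of attainable moments.

The last condition is restrictive. Suppose that $H$ describes a sample drawn from a population $H^+$. If we optimize one criterion and then retain its optimal value as a constraint, the new right-hand side lies on the boundary of the moment set. A multiplier need not exist there, and near the boundary the usual bound on its length blows up.

Several things are known about this situation. The relation $v(b)=\inf\varphi$ follows from the minimax theorem [2], but with no control of the multipliers. Dantzig and Wald [3] described boundary solutions by a hierarchy of multipliers. Wachsmuth [4] showed that a weak Slater condition is sufficient, and in a certain sense necessary, for ordinary multipliers to exist. The recent attainment theorem for generalized moment problems in [5] also uses a relative-interior assumption.

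There are also stability results. The moment map is open onto its range [6,7], but no modulus comes with this fact. Quantitative estimates are known near certain measures which are uniquely determined by their moments [8,9], including threshold functions on the discrete cube [10]. For finite $Y$ there is Hoffman's bound [11], whose constant for box constraints is studied in [12].

Our purpose is to estimate

$$\Delta(R)=\min\{\varphi(u):\ u\in U^+,\ |u|\le R\}-v(b)$$

for all feasible right-hand sides at once. Here $|\cdot|$ is the Euclidean norm.

Section 2 bounds $\Delta(R)$ for arbitrary integrable data. For bounded objectives and large $R$ it determines the worst case exactly. When $q$ gives no mass to hyperplanes, this worst case is a concentration function. Section 3 finds the best exponents for piecewise polynomial constraints on bounded sets with bounded densities. Section 4 treats nonlinear objectives under linear constraints.

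Three ideas are borrowed. Testing a perturbation against a linear function with a margin is the method of [8,9]. Sign-compatible perturbations come from proximity theorems in linear programming [13]. The induction in Theorem 3(i) is modeled on facial reduction, as used by Sturm [14].

## 2. THE LINEAR PROBLEM

Fix $I$, a finite nonzero measure $\mu$, and $\mu$-integrable functions $q^1,\dots,q^m$. Call problem (1)–(3) *admissible* if

$$H^+-H^-\le\mu,\qquad H^-(Y)<1<H^+(Y),\qquad G(b)\ne\emptyset,$$

and $q^0,\dots,q^m$ are $H^+$-integrable. For a single problem one may take $\mu=H^+-H^-$. The strict inequalities only exclude cases in which $\bar G$ has at most one element.

We give $\bar G$ the topology of setwise convergence. It is compact by Tychonoff's theorem, since an additive set function between $0$ and $H^+$ is countably additive. Approximation by simple functions shows that $H\mapsto\int g\,dH$ is continuous for every $H^+$-integrable $g$. The distance $\|H-H'\|=|H-H'|(Y)$ is lower semicontinuous. The same remarks apply to the measures $\theta\mu$ with $0\le\theta\le1$.

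We use the minimax theorem [2] in the following form. Let $F(x,w)$ be concave and upper semicontinuous in $x$ on a compact convex set, and convex and lower semicontinuous in $w$ on a convex set. Then $\max_x\inf_wF=\inf_w\max_xF$.

For a closed convex cone $U\subset R^m$ put $|z|_U=\max\{w\cdot z:\ w\in U,\ |w|\le1\}$. The residual of a measure and its violation of (2) are

$$e(H)=\int q\,dH-b,\qquad \rho(H)=|e(H)|_{U^+}.$$

The minimax theorem gives

$$v(b)+\Delta(R)=\max_{H\in\bar G}\Big[\int q^0\,dH-R\rho(H)\Big]. \tag{4}$$

Write $\ell_{u,c}=u\cdot q+c$. Call $(u,c)\in U^+\times R$ a *cut* if $\mu\{\ell_{u,c}=0\}=0$. Let

$$U(u)=\{w\in U^+:\ w_i=0\text{ whenever }i\in I\text{ and }u_i=0\}.$$

For a function $f$ equal to $\pm1$ almost everywhere, define

$$J(f,U,R)=\inf\Big\{\int(1-f\ell_{w,c})_+\,d\mu:\ w\in U,\ |w|\le R,\ c\text{ real}\Big\},$$

and put

$$\gamma(R)=\sup_{\text{cuts }(u,c)}J(\operatorname{sgn}\ell_{u,c},\,U(u),\,R),\qquad \omega(t)=\inf_{R\ge0}\,[\gamma(R)+Rt]. \tag{5}$$

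The integral in $J$ is known in statistics as the hinge loss. Thus $\gamma(R)$ measures how well every cut can be reproduced, with margin 1, by coefficients of length at most $R$. It is nonincreasing, is at most $\mu(Y)$, and depends only on $\mu$, $q$ and $I$.

**Lemma 1.** *We have*

$$J(f,U,R)=\max\Big\{\int\theta\,d\mu-R\,\Big|\int\theta fq\,d\mu\Big|_U:\ 0\le\theta\le1,\ \int\theta f\,d\mu=0\Big\}. \tag{6}$$

**Proof.** The hinge loss equals $\max_{0\le\theta\le1}\int\theta(1-f\ell_{w,c})\,d\mu$. Exchange the infimum and the maximum. The infimum over $c$ is finite only if $\int\theta f\,d\mu=0$, and the infimum over $w$ then gives (6). ∎

**Lemma 2.** *We have $\gamma(R)\to0$ as $R\to\infty$. Consequently $\omega(t)\to0$ as $t\to0$.*

**Proof.** Any sequence of linear functionals on a finite-dimensional space has a subsequence whose sign at each point is eventually constant. This is clear if infinitely many of them vanish. Otherwise, normalize them and pass to a subsequence with a nonzero limit. The signs stabilize outside the kernel of the limit, and on the kernel we use induction on the dimension.

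Suppose now that $\gamma(R)>\varepsilon>0$ for all $R$. Choose cuts $(u^s,c^s)$, with functions $\ell_s$ and signs $f_s$, such that $J(f_s,U(u^s),s)>\varepsilon$. Along a subsequence, $U(u^s)=U$ is constant and $f_s(y)$ is eventually equal to some $f(y)$ for every $y$. Then $f=\pm1$ almost everywhere. We claim that

$$\inf_{w\in U,\ c}\int(1-f\ell_{w,c})_+\,d\mu=0. \tag{7}$$

If not, the minimax theorem yields $0\le\theta\le1$ with $\int\theta\,d\mu>0$ and

$$\int\theta f\ell_{w,c}\,d\mu\le0\quad\text{for all }w\in U\text{ and all }c. \tag{8}$$

The functions $\ell_s/\int\theta|\ell_s|\,d\mu$ lie on the unit sphere of a finite-dimensional subspace of $L^1(\theta\mu)$. A subsequence converges, in norm and almost everywhere, to some $g$ of norm 1. At almost every point $f\ell_s>0$ for large $s$. Hence $fg\ge0$ and $\int\theta fg\,d\mu=1$. This contradicts (8), so (7) holds.

Choose $w\in U$ and $c$ for which the integral in (7) is less than $\varepsilon$. By dominated convergence it remains so when $f$ is replaced by $f_s$ with $s$ large. For $s\ge|w|$ this contradicts the choice of $f_s$. ∎

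The next lemma passes from cuts to arbitrary right-hand sides.

**Lemma 3.** *In an admissible problem, for every $H\in\bar G$ there is an $H'\in G(b)$ such that*

$$\|H-H'\|\le\gamma(R)+R\rho(H)\quad\text{for all }R\ge0. \tag{9}$$

**Proof.** For $s=1,2,\dots$ let $(H_s,u^s)$ be a saddle point of

$$\|H'-H\|+u\cdot e(H'),$$

which is minimized over $H'\in\bar G$ and maximized over $u\in U^+$, $|u|\le s$. Then $H_s$ minimizes $\|H'-H\|+s\rho(H')$. Comparison with a feasible measure gives $\rho(H_s)\le2/s$. We shall prove that

$$\|H_s-H\|\le\gamma(R)+R\rho(H)+R\rho(H_s). \tag{10}$$

Any cluster point of $(H_s)$ is then feasible and satisfies (9).

Write $u=u^s$ and $H_s-H=g\mu$, so that $|g|\le1$ and $\int g\,d\mu=0$. We may assume that $g\ne0$. Then both $\{g>0\}$ and $\{g<0\}$ have positive measure. We claim that

$$\operatorname*{ess\,sup}_{\{g>0\}}\,u\cdot q+2\ \le\ \operatorname*{ess\,inf}_{\{g<0\}}\,u\cdot q. \tag{11}$$

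Otherwise there are a number $t$ and sets $A_+\subset\{g>0\}$, $A_-\subset\{g<0\}$ of positive measure, with $u\cdot q>t$ on $A_+$ and $u\cdot q<t+2$ on $A_-$. Multiply $g$ on each of these sets by a constant in $[0,1)$, so that the same mass $\tau>0$ is removed from $|g|\mu$ on each. The resulting measure belongs to $\bar G$. Its distance from $H$ has decreased by $2\tau$, while $u\cdot e$ has increased by less than $2\tau$. This contradicts the saddle-point property.

By (11), there is an interval of values $c$ for which $\ell_{u,c}$ is negative almost everywhere on $\{g>0\}$ and positive almost everywhere on $\{g<0\}$. All but countably many of these values give cuts. Take one, and put $f=\operatorname{sgn}\ell_{u,c}$ and $\theta=|g|$. Then $\theta f=-g$, and Lemma 1 gives

$$\|H_s-H\|\le\gamma(R)+R\,|e(H)-e(H_s)|_{U(u)}. \tag{12}$$

The vector $u$ maximizes $u\cdot e(H_s)$. Hence $e_i(H_s)\ge0$ whenever $i\in I$ and $u_i>0$, since otherwise replacing $u_i$ by zero would increase this product. For $w\in U(u)$ with $|w|\le1$ we therefore have

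$$w\cdot e(H)\le\rho(H),\qquad -w\cdot e(H_s)\le-\sum_{i\notin I}w_ie_i(H_s)\le\rho(H_s).$$

Substitution in (12) proves (10). ∎

**Theorem 1.** *Suppose that*

1. *$\mu$ is a finite nonzero measure and $q^1,\dots,q^m$ are $\mu$-integrable*
2. *Problem (1)–(3) is admissible.*

*Then the problem has a solution, and the following statements hold.*

(i) *For all $M>0$ and $R\ge0$,*

$$0\le\Delta(MR)\le M\gamma(R)+\int(|q^0|-M)_+\,d(H^+-H^-). \tag{13}$$

*In particular $\Delta(R)\to0$, and $\Delta(R)\le\gamma(R)$ if $|q^0|\le1$.*

(ii) *Let $u$ attain the minimum which defines $\Delta(R)$. There is a number $c$ such that, with $r=q^0-u\cdot q-c$, every solution $H^*$ satisfies*

$$\int r_+\,d(H^+-H^*)+\int r_-\,d(H^*-H^-)+u\cdot\Big(b-\int q\,dH^*\Big)=\Delta(R). \tag{14}$$

*All three terms on the left are nonnegative.*

(iii) *If $G(b')\ne\emptyset$, the Hausdorff distance between $G(b)$ and $G(b')$ in the norm $\|\cdot\|$ is at most $\omega(|b-b'|)$. If $|q^0|\le1$, the same bound holds for $|v(b)-v(b')|$.*

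(iv) *Let $\gamma(R/2)\le1$, as is the case for all large $R$. Then the supremum of $\Delta(R)$ over all admissible problems with $|q^0|\le1$ equals $\gamma(R)$.*

**Proof.** A solution exists because $G(b)$ is compact.

(i) Inserting a solution in (4) gives $\Delta\ge0$. For any $H\in\bar G$, take $H'$ from Lemma 3. Since $|H-H'|\le H^+-H^-$,

$$\int q^0\,dH\le v(b)+M\|H-H'\|+\int(|q^0|-M)_+\,d(H^+-H^-).$$

Now (9) and (4) give (13). Letting first $R$ and then $M$ tend to infinity, we obtain $\Delta\to0$ from Lemma 2.

(ii) We use the threshold construction of [1, Lemma 1]. Put $\bar H=H^+-H^-$. Since $0<1-H^-(Y)<\bar H(Y)$, we can choose $c$ so that

$$\bar H\{r>0\}\le1-H^-(Y)\le\bar H\{r\ge0\}.$$

Consider the measure equal to $H^+$ on $\{r>0\}$, to $H^-$ on $\{r<0\}$, and to a suitable convex combination of the two on $\{r=0\}$. It belongs to $\bar G$ and maximizes $\int r\,dH$ there. Thus

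$$\varphi(u)=u\cdot b+c+\int r_+\,dH^+-\int r_-\,dH^-. \tag{15}$$

Subtracting $v(b)=\int r\,dH^*+u\cdot\int q\,dH^*+c$ gives (14). The terms are nonnegative because $H^*$ is feasible.

(iii) Every $H\in G(b')$ has $\rho(H)\le|b-b'|$. Apply Lemma 3, and then exchange $b$ and $b'$.

(iv) Take a cut $(u,c)$ with sign $f$, and put $U=U(u)$. In view of (i), it suffices to construct an admissible problem with $|q^0|\le1$ and $\Delta(R)\ge J(f,U,R)$. We may assume that $J(f,U,R)>0$.

Let $\theta$ attain the maximum in (6). Write $2\alpha=\int\theta\,d\mu$ and $\delta=|\int\theta fq\,d\mu|_U$. Then $R\delta<2\alpha$, and Lemma 1 gives

$$0<\alpha\le2\alpha-R\delta/2\le\gamma(R/2)\le1.$$

The measure $\theta\mu$ gives mass $\alpha$ to each of the sets $\{f=\pm1\}$. Define

$$H^-=(1-\alpha)\frac{\mu}{\mu(Y)},\qquad H^+=H^-+\theta\mu,\qquad q^0=f,$$

$$H_0=H^-+1_{\{f=-1\}}\theta\mu,\qquad H_1=H^-+1_{\{f=1\}}\theta\mu.$$

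For $i\in I$ with $u_i=0$, take $b_i=\int|q^i|\,dH^+$, so that this constraint holds throughout $\bar G$. For all other $i$, take $b_i=\int q^i\,dH_0$. The problem is admissible, with $H_0\in G(b)$.

Any $H\in G(b)$ satisfies $\int\ell_{u,c}\,d(H-H_0)=u\cdot e(H)\le0$. But $H-H_0$ is nonnegative where $\ell_{u,c}>0$ and nonpositive where $\ell_{u,c}<0$. Hence $H=H_0$, and $v(b)=\int f\,dH_0$. Finally, $\rho(H_1)=\delta$, so (4) gives

$$\Delta(R)\ge\int f\,d(H_1-H_0)-R\delta=2\alpha-R\delta=J(f,U,R).\qquad∎$$

Theorem 1 of [1] is a special case. Its interior-point assumption implies that $\{\int q\,dH:H\in\bar G\}$ contains a ball of some radius $\delta>0$ about $b$. Then $\varphi(u)\ge\delta|u|-\int|q^0|\,dH^+$, so $\varphi$ attains its infimum. By (i), $\Delta(R)=0$ for large $R$, and (14) gives the exact threshold form of every solution. Even in this case (13) adds information, because it does not deteriorate as $\delta\to0$.

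When hyperplanes carry no mass, the inner optimization in (5) can be eliminated.

**Theorem 2.** *Suppose that $\mu\{u\cdot q+c=0\}=0$ for all nonzero $u\in U^+$ and all $c$. Then for every $R>0$*

$$\gamma(R)=\max\Big\{\int(1-|u\cdot q+c|)_+\,d\mu:\ u\in U^+,\ |u|=R,\ c\text{ real}\Big\}. \tag{16}$$

**Proof.** The integral is continuous in $(u,c)$, is positive somewhere, and is at most $\mu\{R|q|>|c|-1\}$. So the maximum is attained.

A cut with $u=0$ has $J=0$. Any other cut can be scaled to $|u|=R$ and used as its own approximation in $J$. This proves the inequality $\le$.

Conversely, let $(u,c)$ attain the maximum. Put $f=\operatorname{sgn}\ell_{u,c}$, $\theta=1_{\{|\ell_{u,c}|<1\}}$ and $F(w,c')=\int\theta|\ell_{w,c'}|\,d\mu$. For $w\in U^+$ with $|w|=R$,

$$\int\theta\,d\mu-F(w,c')\le\int(1-|\ell_{w,c'}|)_+\,d\mu\le\int\theta\,d\mu-F(u,c).$$

Let $\lambda=F(u,c)/R$. By homogeneity, $F(w,c')\ge\lambda|w|$ for all $w\in U^+$ and all $c'$, with equality at $(u,c)$.

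If $w\in U(u)$, then $u\pm tw\in U^+$ for small $t$. Since $\ell_{u,c}\ne0$ almost everywhere, we may differentiate under the integral in the direction $(w,c')$. This gives

$$\int\theta f\ell_{w,c'}\,d\mu=\lambda\,\frac{w\cdot u}{R}.$$

Hence $\int\theta f\,d\mu=0$ and $|\int\theta fq\,d\mu|_{U(u)}=\lambda$. By Lemma 1, $\gamma(R)\ge\int\theta\,d\mu-R\lambda$, which is the right side of (16). ∎

**Example 1.** Let the image of $\mu$ under $q$ be $\Lambda$ times the standard normal law in $R^m$. With $\xi$ a standard normal variable, (16) gives

$$\gamma(R)=\Lambda\,E(1-R|\xi|)_+\le\frac{\Lambda}{\sqrt{2\pi}\,R},$$

whatever the number of constraints.

**Example 2.** Let $\mu$ be Lebesgue measure on $[0,1]$ and let $m=1$. Let $q$ be continuous and strictly increasing, with $q(0)=0$. By (16), $\gamma(R)\ge y/2$ whenever $q(y)\le1/(2R)$. Thus the convergence in Lemma 2 can be arbitrarily slow.

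Theorem 1 also gives an error estimate for a version of the stochastic quasigradient method of [1] with a single stepsize. Consider an admissible problem in which $H^\pm$ have densities $h^\pm\le D$ with respect to a probability $P$. Assume that $|q^0|\le1$, $|q|\le D$ and $|b|\le D$.

Start from $u^0=0$, $c^0=0$ and draw independent points $y^s$ from $P$. Put $h_s=h^+(y^s)$ if $q^0(y^s)>\ell_{u^s,c^s}(y^s)$, and $h_s=h^-(y^s)$ otherwise. With $\pi$ the projection onto $U^+$, iterate

$$u^{s+1}=\pi\big(u^s+\eta\,(h_sq(y^s)-b)\big),\qquad c^{s+1}=c^s+\eta\,(h_s-1). \tag{17}$$

**Corollary.** *Let $\eta=(1+R)/\sqrt T$ and let $\bar u$ be the mean of $u^0,\dots,u^{T-1}$. Then*

$$0\le E\varphi(\bar u)-v(b)\le\gamma(R)+\frac{C(1+R)}{\sqrt T},$$

*where $C$ depends only on $D$.*

**Proof.** For arbitrary $x=(u,c)$, denote the right side of (15) by $\Phi(x)$. Thus

$$\Phi(x)=u\cdot b+c+\int\max(rh^+,rh^-)\,dP.$$

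This function is convex, and $\varphi(u)\le\Phi(u,c)$, with equality for some $c$ satisfying $|c|\le1+D|u|$. Scheme (17) is a projected step along an unbiased subgradient of $\Phi$, whose norm is bounded in terms of $D$. As in [15], expand $|x^{s+1}-x|^2$, sum over $s$ and use convexity. For every $x=(u,c)$ with $u\in U^+$ this gives

$$E\varphi(\bar u)\le\Phi(x)+\frac{|x|^2}{2\eta T}+C\eta.$$

Take $x$ from Theorem 1(ii) and apply Theorem 1(i). ∎

## 3. THE PIECEWISE POLYNOMIAL PROBLEM

Constraints on partial moments, such as $\int(a-y)_+^d\,dH$, involve functions which vanish on whole regions. Theorem 2 does not apply to them. In this section we assume the following, with "vol" denoting Lebesgue measure.

**(P)** *The set $Y\subset R^n$ is bounded and $\mu\le\Lambda\,\mathrm{vol}$. There is a Borel partition $Y_1,\dots,Y_N$ of $Y$ such that on each piece $q^1,\dots,q^m$ are polynomials of degree at most $d$, where $d\ge1$.*

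Constants $C$ may depend on these data, but not on $q^0$, $b$, $H^\pm$ or the cut considered.

Fix the polynomials and a closed ball $B\supset Y$. For $x=(u,c)$, let $\|x\|_j$ be the maximum modulus on $B$ of the polynomial which represents $\ell_x$ on $Y_j$. For a nonempty set $S$ of indices, put $\|x\|_S=\max_{j\in S}\|x\|_j$ and $Y_S=\bigcup_{j\in S}Y_j$.

The Brudnyi–Ganzburg inequality [16] states that a polynomial $g$ of degree at most $d$ satisfies

$$\max_B|g|\le\Big(\frac{4n\operatorname{vol}B}{\operatorname{vol}E}\Big)^d\sup_E|g|$$

for every $E\subset B$ of positive measure. Hence, if $\|x\|_j>0$,

$$\operatorname{vol}\{y\in Y_j:\ |\ell_x(y)|\le t\}\le C\,(t/\|x\|_j)^{1/d}. \tag{18}$$

Given $0\le\theta\le1$, choose $t$ so that $\Lambda$ times the right side of (18) equals $\frac12\int_{Y_j}\theta\,d\mu$. At least half of the mass of $\theta\mu$ on $Y_j$ then lies where $|\ell_x|>t$. Therefore

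$$\|x\|_j\Big(\int_{Y_j}\theta\,d\mu\Big)^{d+1}\le C\int_{Y_j}\theta|\ell_x|\,d\mu. \tag{19}$$

For $u\in U^+$ let $K(u)$ be the cone of all pairs $(w,c')$ with $w\in U(u)$. There are finitely many such cones.

**Lemma 4.** *Let $x=(u,c)$ with $u\in U^+$, and let $S\neq\emptyset$. Then $x=x'+x''$, where $x',x''\in K(u)$, $|x'|\le C\|x\|_S$ and $\|x''\|_S=0$.*

**Proof.** Hoffman's theorem [11] bounds the distance from a point to the nonempty solution set of a finite linear system by a constant times the residual. The constant depends only on the matrix of the system.

Apply it to the system in $z$ which requires that $\|z\|_S=0$ and that each $z_i$ lie between $0$ and $x_i$. Only the right-hand side depends on $x$. The point $z=0$ is a solution, and the residual at $z=x$ is at most $C\|x\|_S$. Let $x''$ be the solution nearest to $x$, and put $x'=x-x''$. The coordinates of both vectors lie between $0$ and those of $x$, so both belong to $K(u)$. ∎

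**Theorem 3.** *Suppose that* (P) *holds. Then*

$$\gamma(R)\le CR^{-1/(p-1)},\qquad \omega(t)\le Ct^{1/p}\qquad(R,t>0) \tag{20}$$

*in each of the following cases:*

(i) *$p=(d+1)^{\min(m,N)}$, with no further assumptions*

(ii) *$p=2d+2$, provided that $Y$ is convex, each piece has interior points, $q^i$ is convex for $i\in I$, and $q^i$ is affine for $i\notin I$.*

**Proof.** The second estimate in (20) follows from the first by taking $R=t^{-(p-1)/p}$. To prove the first, fix a cut $x=(u,c)$ with sign $f$, and put $K=K(u)$.

(i) Let $\theta$ satisfy the constraints in (6), and put $\delta=|\int\theta fq\,d\mu|_{U(u)}$. It suffices to prove that

$$\int\theta\,d\mu\le C\delta^{1/p}, \tag{21}$$

because $\max_{\delta\ge0}(C\delta^{1/p}-R\delta)$ is a constant multiple of $R^{-1/(p-1)}$.

Consider sets $S$ of pieces of positive $\mu$-measure, and put

$$\delta_S=\max\Big\{\int_{Y_S}\theta f\ell_z\,d\mu:\ z\in K,\ |z|\le1\Big\}.$$

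These numbers are bounded by a constant, and $\delta_S=\delta$ when $S$ contains all such pieces. Let $k(S)$ be the codimension of the kernel of $\|\cdot\|_S$, with $k(\emptyset)=0$.

If $\emptyset\ne S'\subset S$ and $k(S')=k(S)$, the two seminorms have the same kernel and are equivalent. Fix $a\in(0,1)$ such that $\|\cdot\|_{S'}\ge a\|\cdot\|_S$ for all these finitely many pairs.

Let $S\ne\emptyset$. Since $x$ is a cut, $\|x\|_S>0$. Define

$$S'=\{j\in S:\ \|x\|_j<a\|x\|_S\}.$$

By the choice of $a$, we have $S'\neq S$ and $k(S')<k(S)$. With $x'$ from Lemma 4,

$$\int_{Y_S}\theta|\ell_x|\,d\mu=\int_{Y_S}\theta f\ell_{x'}\,d\mu\le C\|x\|_S\,\delta_S.$$

Apply (19) to each $j\in S\setminus S'$, and then use the boundedness of $q$. We obtain

$$\int_{Y_S\setminus Y_{S'}}\theta\,d\mu\le C\delta_S^{1/(d+1)},\qquad \delta_{S'}\le\delta_S+C\int_{Y_S\setminus Y_{S'}}\theta\,d\mu\le C\delta_S^{1/(d+1)}. \tag{22}$$

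Start with all pieces of positive measure, and repeat the passage from $S$ to $S'$ until $k(S)\le1$. Initially $k(S)\le m+1$ and $|S|\le N$, so at most $\min(m,N)$ steps are needed.

If the final set has $k(S)=1$, then $\ell_x$ is a nonzero constant on $Y_S$. Taking $z=(0,\pm1)$ gives $\int_{Y_S}\theta\,d\mu\le\delta_S$. Otherwise the final set is empty. In either case, adding the estimates (22) proves (21).

(ii) Let $0<\varepsilon\le1$. We shall find $\tilde x\in K$ such that

$$|\tilde x|\le C\varepsilon^{-(2d+1)},\qquad\int(1-f\ell_{\tilde x})_+\,d\mu\le C\varepsilon. \tag{23}$$

Together with $\gamma\le\mu(Y)$, this gives (20). Note that $\ell_z$ is convex for every $z\in K$.

Let $V=\{\ell_x<0\}$ and $\kappa=\operatorname{vol}V$. If $\kappa\le\varepsilon$, take $\tilde x=(0,1)$. Otherwise scale $x$ so that $\inf_Y\ell_x=-\beta$, where $\beta=\kappa/\varepsilon>1$.

We first bound the hinge loss of $\ell_x$ itself. Put $F(t)=\operatorname{vol}\{\ell_x<t\}$. Suppose that $\ell_x(y_0)=-\beta_0<s<t$. By convexity, the homothety with center $y_0$ and ratio $(s+\beta_0)/(t+\beta_0)$ maps $\{\ell_x<t\}$ into $\{\ell_x<s\}$. Letting $\beta_0\to\beta$, we see that $F(t)/(t+\beta)^n$ is nonincreasing for $t>-\beta$. Since $F(0)=\kappa$,

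$$\int(1-|\ell_x|)_+\,d\mu\le\Lambda\big(F(1)-F(-1)\big)\le\Lambda\kappa\big[(1+1/\beta)^n-(1-1/\beta)^n\big]\le C\varepsilon. \tag{24}$$

Next we separate the large part of $x$. Choose $j$ with $\operatorname{vol}(V\cap Y_j)\ge\kappa/N$. On this set $|\ell_x|\le\beta$, so (18) gives

$$\|x\|_j\le C\beta\kappa^{-d}\le C\varepsilon^{-d}.$$

Apply Lemma 4 with $S=\{j\}$. Then $|x'|\le C\varepsilon^{-d}$, and $x''$ lies in the polyhedral cone $\{z\in K:\|z\|_j=0\}$. Fix in advance a finite set of generators $z_k$ for each of the finitely many cones of this form. Write

$$x''=\sum_k\lambda_kz_k,\qquad\lambda_k\ge0,\qquad g_k=\ell_{z_k}.$$

Each $g_k$ is convex and vanishes on a nonempty open set. Hence $g_k\ge0$ on $Y$.

We now bound $\ell_{x'}$ from below. The zero set of the nonnegative convex function $\ell_{x''}$ is convex and contains $Y_j$. Its intersection with $V$ is a convex subset of $B$ of volume at least $\kappa/N$. The volume of a convex set is at most its inradius times its surface area, and this area is at most that of $B$. So the intersection contains a closed ball with some center $y_0$ and radius $r_0\ge\kappa/C$.

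On this ball $-\beta\le\ell_{x'}=\ell_x<0$. For $y\in Y$ outside the ball, put $\tau=r_0/|y-y_0|$. Convexity gives

$$-\beta\le\ell_{x'}\big(y_0+\tau(y-y_0)\big)\le\tau\,\ell_{x'}(y).$$

Since $\beta/r_0\le C/\varepsilon$, we have $\ell_{x'}\ge1-A$ on all of $Y$, for some $A$ with $1\le A\le C/\varepsilon$.

Finally we truncate the coefficients of $x''$. Put

$$L=\varepsilon^{-(2d+1)},\qquad\tilde x=x'+\sum_k\min(\lambda_k,L)\,z_k.$$

Then $\tilde x\in K$, $|\tilde x|\le CL$ and $1-A\le\ell_{\tilde x}\le\ell_x$. The last inequalities give $(1-f\ell_{\tilde x})_+\le A$ everywhere.

Let $E=\bigcup_k\{0<g_k<A/L\}$. By (18), $\mu(E)\le C(A/L)^{1/d}\le C\varepsilon^2$. So $E$ contributes at most $C\varepsilon$ to the hinge loss.

Consider a point outside $E$. If all $g_k$ with $\lambda_k>L$ vanish there, then $\ell_{\tilde x}=\ell_x$. Otherwise one of them is at least $A/L$, and $\ell_x\ge\ell_{\tilde x}\ge1$. In both cases $(1-f\ell_{\tilde x})_+=(1-|\ell_x|)_+$. Thus (24) gives (23). ∎

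The next two examples show that the values $p=(d+1)^m$ and $p=2d+2$ cannot be lowered. Each is a single problem with continuous functions on a compact set. In each we find a constant $a>0$ and, for every small $\delta>0$, a measure $H\in\bar G$ with

$$\rho(H)=\delta,\qquad\int q^0\,dH\ge v(b)+a\delta^{1/p}. \tag{25}$$

Taking $\delta=(a/2R)^{p/(p-1)}$ in (4) then gives

$$\Delta(R)\ge\frac a2\Big(\frac a{2R}\Big)^{1/(p-1)}\quad\text{for large }R.$$

The measure $H$ is feasible for a right-hand side at distance $\delta$ from $b$. So the Hölder exponent $1/p$ of $v$ is also exact.

**Example 3** ($p=(d+1)^m$, for any $m$ and $d$). Let $Y=[0,m+1]$, $I=\emptyset$ and

$$q^i(y)=(i-y)_+^d\quad(i=\overline{1,m}),\qquad q^0(y)=(-1)^{m+1}(y-m)_+.$$

Take $H^-=0$ and $H^+=\mu=\Lambda\,\mathrm{vol}$. Let $H_0$ be the restriction of $H^+$ to the intervals $[i-1,i]$ with $i$ odd. Choose $\Lambda$ so that $H_0(Y)=1$, and put $b=\int q\,dH_0$.

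For $H\in\bar G$, the measure $(-1)^i(H-H_0)$ is nonnegative on $[i-1,i]$. The constraints, taken in order, therefore force $H=H_0$ on the first $m$ intervals. The total mass forces equality on the last one. Hence $G(b)=\{H_0\}$.

Now consider

$$H=H_0+\Lambda\sum_{i=1}^{m+1}(-1)^i\,\mathrm{vol}\big|_{[i-t_i,\,i]}$$

with $t_1>0$ small. Define $t_2,\dots,t_m$ successively by requiring the $i$th constraint to hold:

$$\frac{t_i^{d+1}}{d+1}=\sum_{j<i}(-1)^{i-1-j}\int_{j-t_j}^{j}(i-y)^d\,dy.$$

By induction the right side is $t_{i-1}(1+o(1))$ as $t_1\to0$. So $t_i$ is well defined, has order $t_{i-1}^{1/(d+1)}$, and satisfies $t_{i-1}=o(t_i)$. The condition $H(Y)=1$ gives

$$t_{m+1}=\sum_{j\le m}(-1)^{m-j}t_j=t_m(1+o(1)).$$

Thus $H\in\bar G$. Only the first constraint is violated, and $\rho(H)=\Lambda t_1^{d+1}/(d+1)$. The objective has increased by at least $\Lambda t_{m+1}/2$, which has order $\rho(H)^{1/(d+1)^m}$. This is (25).

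**Example 4** ($p=2d+2$, for any $d$). Let $Y=[-1,1]^2$, $H^-=0$, $H^+=\mu=\mathrm{vol}$ and $q^0=y_1$. Impose the constraints

$$\int(y_1)_+^d\,dH\le0,\qquad\int y_2\,dH\le-\tfrac12.$$

The first confines $H$ to $\{y_1\le0\}$. The second then forces $H$ to be Lebesgue measure on $[-1,0]^2$.

For $0<t\le1/6$ put $s=3t^2$. From this square remove the rectangle $[-1,-\frac12]\times[-t-2s,0]$, and add the rectangles

$$[-\tfrac12,0]\times[0,t]\quad\text{and}\quad[0,s]\times[-1,0].$$

The total mass is unchanged. The integral of $y_2$ changes by $\frac14(t+2s)^2+\frac14t^2-\frac12s$, which is negative. Hence $\rho(H)=(3t^2)^{d+1}/(d+1)$. The objective increases by at least $t/4$, which gives (25).

## 4. THE NONLINEAR PROBLEM

We now replace (1) by the maximization of a real functional $\Psi$ defined on $\bar G$.

**Theorem 4.** *Suppose that constraints (2)–(3) satisfy the admissibility conditions of Section 2. Let $M>0$ and $R\ge0$.*

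(i) *Let $\Psi$ be concave, with $|\Psi(H)-\Psi(H')|\le M\|H-H'\|$ on $\bar G$. Then $\Psi$ attains its maximum on $G(b)$, and some $u\in U^+$ with $|u|\le MR$ satisfies*

$$0\le\max_{H\in\bar G}\,[\Psi(H)-u\cdot e(H)]-\max_{H\in G(b)}\Psi(H)\le M\gamma(R).$$

(ii) *Let $H^*$ maximize $\Psi$, not necessarily concave, on $G(b)$. Suppose that there is a measurable $q^0$ with $|q^0|\le M$ such that, for each $H\in G(b)$,*

$$\Psi(H^*+\alpha(H-H^*))=\Psi(H^*)+\alpha\int q^0\,d(H-H^*)+o(\alpha)\quad\text{as }\alpha\downarrow0.$$

*Then there are $u\in U^+$ with $|u|\le MR$ and a number $c$ for which the left side of (14) is at most $M\gamma(R)$.*

**Proof.** (i) On $\bar G$, setwise convergence agrees with weak convergence of densities in $L^1(H^+)$. The upper level sets of $\Psi$ are convex and closed in norm, hence weakly closed. So $\Psi$ is upper semicontinuous and the maxima exist.

By the minimax theorem, the least value of the first maximum over $u\in U^+$, $|u|\le MR$, equals $\max_{\bar G}[\Psi-MR\rho]$. This is at least $\max_{G(b)}\Psi$. By Lemma 3 it is at most $\max_{G(b)}\Psi+M\gamma(R)$.

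(ii) Since $G(b)$ is convex, $H^*$ solves the linear problem with objective $q^0$. Apply parts (i) and (ii) of Theorem 1. ∎

Theorem 4 needs no Slater condition, but its constraints are linear. It does not cover the nonlinear convex constraints which [1, Theorem 2] treats under that condition.
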